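# Reading the Shuffle of SGD from the Final Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a wide ReLU network records the order in which stochastic gradient descent (SGD) read its training data. After one epoch, a linear-time test decides which of two training points came first. The test sees only the two points and the final weights of the first layer, stored to logarithmic precision. It does not know the initialization, and the architecture above the first layer is arbitrary. There are two main requirements: (1. Width) The first layer has polynomial width. (2. Non-degeneracy) The data points and their backpropagated signals are in general position.

The record is left by the kink of the activation. For activations that behave like $\max(u,0)^{1+\kappa}$ near zero, polynomial width suffices when $\kappa<1/2$ and does not suffice when $\kappa\ge 1/2$. For many epochs, we give a polynomial-time algorithm that recovers all the shuffles of a two-layer ReLU network, up to one bit per epoch, when the data is orthogonally separable. For general data this is impossible.

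## 1 Introduction

SGD shuffles its data, trains on it, and discards the permutation. Schwartzman [1] observed that some of this randomness can survive in the model. A small gradient step on a smooth loss can be undone once its batch is known, and the accuracy of the model helps to describe that batch. Under the assumptions of [1], this shortens the description of a shuffle of $n$ points by a linear number of bits, out of roughly $n\log n$. The saving is then used in an entropy compression argument in the style of Moser and Tardos [2].

The decoder of [1] must still be told almost the entire shuffle. We ask whether this is necessary. *Can the shuffle be read from the final model with no hints at all?*

There are reasons to expect a negative answer. Swapping two steps is a second-order effect. In a wide network every neuron barely moves, and its motion is added to a random initial value that the decoder does not know. For smooth activations we show that the shuffle is indeed hidden. For ReLU, it can be recovered exactly and efficiently.

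**Overview of our results.** We consider models whose first layer has $m$ neurons, with Gaussian initialization and the neural tangent scaling [3]. The derivative of the activation grows like $u^\kappa$ to the right of zero, so $\kappa=0$ is ReLU. We prove the following.

1. *One epoch, any architecture (Theorem 3.5).* Let $\kappa<1/2$, and let $\beta_x$ be the signal backpropagated to the first layer when $x$ is processed. At polynomial width, an explicit average over the final first-layer weights estimates
$$\langle x,x'\rangle\,\langle\beta_x,\beta_{x'}\rangle\cdot\mathbf 1\{x'\text{ was not processed before }x\}$$
to inverse-polynomial accuracy. If the products of inner products are not too small, this reveals all batches and their order. For batch size one, the Kolmogorov complexity of the shuffle, given the data and the final model, is $O(1)$.

2. *The exponent $1/2$ is sharp (Theorem 3.7).* For $\kappa>1/2$ and a small step size $\alpha$, no algorithm reliably recovers the shuffle of a two-layer network at any width. For $\kappa=1/2$, the width would have to be exponential in $1/\alpha^2$.

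3. *Many epochs (Theorem 3.12).* Consider a two-layer ReLU network, and data whose inner products have the same signs as the products of their labels. At polynomial width, all $t$ shuffles can be recovered in polynomial time from the final model and $t-1$ additional bits. Without a condition on the data, all epochs except the first and the last can be erased (Claim 3.8).

The polynomial in the first result is large, and we do not optimize it. We make no claim about the widths used in practice.

**Outline of our techniques.** We view the first layer as a cloud of $m$ points in the input space. Two toy examples give the intuition.

First, take one ReLU step on $x$, and consider the neurons that it pushes in the direction of $x$. Those with $\langle w,x\rangle>0$ move by some $\delta\approx\alpha/\sqrt m$. The others stay in place. The slab $0<\langle w,x\rangle<\delta$ is now empty, although a Gaussian cloud would put about $\alpha\sqrt m$ neurons there. So the step becomes more visible as the width grows, even though each neuron moves less.

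Second, follow this with a step on $x'$. It moves half of the empty slab sideways by about $\delta\langle x,x'\rangle$ and leaves the other half in place. The older slab is now broken where it crosses the hyperplane of $x'$, while the newer slab is straight. Geologists date intersecting faults by the same rule.

Our test measures this offset. All other later points also break the slab of $x$, and we cancel their effect with a test function that oscillates in the direction of $x'$. The backpropagated signals depend on the neurons in a complicated way. We handle this by proving an estimate that holds for all possible signals at once, which is why the rest of the architecture does not matter.

For general $\kappa$, about $m^{1/2}$ neurons lie near the hyperplane, and a step changes their density by a fraction of about $m^{-\kappa/2}$. The signal $m^{(1-\kappa)/2}$ exceeds the sampling noise $m^{1/4}$ exactly when $\kappa<1/2$.

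With many epochs, each hyperplane carries many slabs. We remove them from newest to oldest. Each is measured by a linear program that absorbs the errors of earlier measurements, so the errors add up instead of multiplying.

**Related work.** The closest work is [1], from which we take the question of describing the shuffle given the model, and the idea of decoding backwards. Reversible learning [4] also runs SGD backwards, but it is given the batches.

Reconstruction attacks recover the training *set*. They use optimality conditions at convergence [5], initial and final parameters in the infinite-width limit [6], or a gradient query [7]. They do not recover its order. Order is known to affect training through the failure of updates to commute [8, 9, 10]. For language models, Kuditipudi et al. [11] test for correlation with a known training order, and Krasheninnikov et al. [12] show experimentally that the order of fine-tuning stages is encoded in the activations. We know of no earlier guarantee of exact, efficient recovery of the shuffle from the final weights with an unknown initialization.

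Several ingredients have precedents. Convergence proofs such as [13] treat the neurons near a data hyperplane as an error term. These neurons are our signal. Rolnick and Kording [14] determine the order of the *layers* of a ReLU network from the way its boundaries bend at intersections. Our impossibility proof uses the Gaussian change of variables of Ramer [15]. Clerico et al. [16] use a related computation to bound the generalization error of gradient descent. The threshold at $1/2$ is analogous to the boundary between regular and singular location families in statistics [17].

**Structure of the paper.** Section 2 sets up the model and the tools. Section 3 proves the result for one epoch, then its converse, and then treats many epochs.

## 2 Preliminaries

The dataset $X$ consists of $n\ge3$ labeled unit vectors in $\mathbb R^p$. Neuron $j\in[m]$ of the first layer has incoming weights $w_j\in\mathbb R^p$ and outgoing weights $v_j\in\mathbb R^q$. The layer outputs
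$$N(x)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(\langle w_j,x\rangle).$$
The loss on $x$ is $f_x=F_x(N(x),\theta)$. Here $F_x$ contains the remaining layers, the label and the loss function, and $\theta$ denotes the remaining parameters. We place no restriction on how $\theta$ is initialized or trained.

Initially, the $w_j$ are independent standard Gaussian vectors. The $v_j$ are i.i.d. and independent of the $w_j$, with $\|v_j\|\le2$ and $\mathbb E\,v_jv_j^\top=I/q$. By a *two-layer network* we mean the case where $q=1$, there is no $\theta$, and the $v_j$ are uniform signs that are not trained.

**SGD.** In each epoch we draw a uniform permutation of $X$, independently of the initialization, and cut it into batches of size $b$. Let $\alpha$ be the step size and put $\delta=\alpha/(b\sqrt m)$. Let $\beta_x=-\nabla_NF_x$, evaluated when $x$ is processed. A step on batch $B$ is
$$w_j\leftarrow w_j+\delta\sum_{x\in B}\langle v_j,\beta_x\rangle\,\sigma'(\langle w_j,x\rangle)\,x,\qquad v_j\leftarrow v_j+\delta\sum_{x\in B}\sigma(\langle w_j,x\rangle)\,\beta_x. \tag{1}$$
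The second update is omitted if the $v_j$ are not trained. We write $W^*$ for the final model and $w_j^*$ for its first-layer weights.

**Kolmogorov complexity.** We write $K(a\mid a')$ for the length of a shortest prefix program that prints $a$ given $a'$ [18]. The hyperparameters, and the numerical bounds in our assumptions, are rational and are always available to the decoder. The initialization is never available.

**Activations.** For $\kappa\in[0,1]$, let $\sigma(0)=0$ and
$$\sigma'(u)=\min\{1,u_+^\kappa\},$$
where $u_+^\kappa$ equals $u^\kappa$ for $u>0$ and $0$ otherwise. Thus $\kappa=0$ gives ReLU, and $\kappa=1$ gives an activation with a Lipschitz derivative. Let $\varphi$ be the standard Gaussian density.

Put $\operatorname{osc}(u,a)=\sigma'(u+a)-\sigma'(u-a)$ for $a\ge0$. Since $\sigma'$ increases from $0$ to $1$, we have $\int\operatorname{osc}(u,a)\,du=2a$. Hence, for a Gaussian $\xi$ with any mean and with standard deviation at least $\Delta$,
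$$\mathbb E\operatorname{osc}(\xi,a)\le a/\Delta. \tag{2}$$

**Lemma 2.1.** *Let $\kappa<1/2$ and $a\in(0,1]$, and let $\xi$ be a standard Gaussian. For all $\omega$ larger than an absolute constant,*
$$\mathbb E[\sigma'(a\xi)\sin(\omega\xi)]=\Omega(a^\kappa\omega^{-1-\kappa}).$$

*Proof.* For $u>0$, define $h$ by
$$a^{-\kappa}\sigma'(au)\varphi(u)=\min\{u,1/a\}^\kappa\varphi(u)=\varphi(0)u^\kappa e^{-u}+h(u).$$
The main term gives
$$\int_0^\infty u^\kappa e^{-u}\sin(\omega u)\,du=\frac{\Gamma(1+\kappa)\sin((1+\kappa)\arctan\omega)}{(1+\omega^2)^{(1+\kappa)/2}}=\Omega(\omega^{-1-\kappa}),$$
because the angle lies in $[\pi/4,3\pi/4]$ for $\omega\ge1$.

On $(0,1]$, the function $h$ is $u^{1+\kappa}$ times a fixed smooth function. On $[1,\infty)$ it is continuous, $h'$ has at most one bounded jump, and $h,h',h''$ decay exponentially, uniformly in $a$. So $h(0^+)=0$ and $h'$ has total variation $O(1)$. Integrating by parts twice gives $\int_0^\infty h(u)\sin(\omega u)\,du=O(\omega^{-2})$, which is of lower order. ∎

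**Perturbing a Gaussian.** We measure KL-divergence in nats, so Pinsker's inequality reads $d_{TV}\le\sqrt{D_{KL}/2}$. The following estimate is standard (see [15]).

**Lemma 2.2.** *Let $U$ be a standard Gaussian in $\mathbb R^m$, and let $G:\mathbb R^m\to\mathbb R^m$ be bounded and $\frac12$-Lipschitz, with Jacobian $\nabla G$. Then*
$$D_{KL}(U+G(U)\,\|\,U)\le\mathbb E\left[\tfrac12\|G(U)\|^2+\|\nabla G(U)\|_F^2\right].$$

*Proof.* The map $u\mapsto u+G(u)$ is a bi-Lipschitz bijection. By a change of variables, the divergence equals
$$\mathbb E\left[\langle U,G\rangle+\tfrac12\|G\|^2-\ln\det(I+\nabla G)\right].$$
Gaussian integration by parts gives $\mathbb E\langle U,G\rangle=\mathbb E\operatorname{tr}\nabla G$. Finally, for any matrix with $\|A\|\le1/2$,
$$\operatorname{tr}A-\ln\det(I+A)\le\sum_{k\ge2}\frac{|\operatorname{tr}A^k|}k\le\|A\|_F^2\sum_{k\ge2}\frac{2^{2-k}}k\le\|A\|_F^2.\qquad∎$$

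**Concentration bounds.** We use a special case of Bernstein's inequality, and the $\epsilon$-net theorem.

**Theorem 2.3** (see [19]). *Let $Y_1,\dots,Y_m$ be i.i.d., with $|Y_j|\le2$ and $\Pr[Y_j\ne0]\le\nu$. With probability at least $1-2e^{-H}$, their average is within $O(\sqrt{\nu H/m}+H/m)$ of its mean.*

**Theorem 2.4** ([20]). *Consider a class of sets of VC dimension $D$, and let $\nu,\zeta\le1/2$. There is an absolute constant $C$ such that, with probability at least $1-\zeta$, an i.i.d. sample of size at least $\frac C\nu(D\ln\frac1\nu+\ln\frac1\zeta)$ meets every set in the class that has probability at least $\nu$.*

We apply Theorem 2.4 only to Boolean combinations of a constant number of halfspaces in $\mathbb R^n$, intersected with a fixed event. Such a class has VC dimension $O(n)$.

## 3 Recovery guarantees for SGD

We begin with a single epoch and a fixed $\kappa\in[0,1/2)$. We condition on the permutation, so the only randomness is the initialization.

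**Notations.**

- $\tau(x)$ is the index of the batch that contains $x$.
- $\Theta(x,x')=\langle x,x'\rangle\langle\beta_x,\beta_{x'}\rangle/q$ measures the interaction between the steps on $x$ and $x'$.
- $R=4n\delta$ will bound the distance traveled by each $w_j$.
- $M$ is an upper bound on $n,p,q,\alpha,b/\alpha$ and $1/\Delta$, where $\Delta$ is defined below. We take $M$ larger than a suitable absolute constant.
- $\tilde O(\cdot)$ hides a factor $(M\ln m)^{O(1)}$.

**Assumptions.**

1. *General position.* Every point of $X$ is at distance at least $\Delta$ from the span of any two other points.
2. *Bounded signals.* $\|\beta_x\|\le1$ for all $x$. Any other bound can be absorbed into $\alpha$.
3. *Width.* $m\ge M^{C_\kappa}$, for a sufficiently large constant $C_\kappa$.
4. *Precision.* The weights may be rounded at initialization and after each step. For each vector $w_j$ or $v_j$, the norms of its rounding errors sum to at most $R^2$. Thus $O(\log m)$ bits per coordinate suffice.

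**The test.** Fix distinct $x,x'\in X$. Let $e$ be the unit vector in the direction of $x'-\langle x,x'\rangle x$, so that $e\perp x$ and $\langle e,x'\rangle\ge\Delta$. Define
$$\rho=M^8\delta,\qquad\omega=M^2,\qquad\psi(s)=s\max\{0,1-s^2\}^3,$$
$$\Psi(w)=\psi\!\left(\frac{\langle w,x\rangle}\rho\right)\sin(\omega\langle w,e\rangle).$$
The function $\psi$ is odd, is supported on $[-1,1]$, and has a Lipschitz second derivative. By Assumption 3, we have $R\le\rho\le1/2$ and $R\ln m\le1/4$.

We need two normalizing constants. With $\xi$ a standard Gaussian, they are
$$J=\int_0^1\psi''(s)s^\kappa\,ds=\frac{-48(1-\kappa)}{(2+\kappa)(4+\kappa)(6+\kappa)},\qquad Q=\mathbb E[\sigma'(\langle e,x'\rangle\xi)\sin(\omega\xi)].$$
Here $|J|=\Omega(1)$, and $Q=\Omega(M^{-4})$ by Lemma 2.1. Our statistic is
$$S(x,x')=\frac{\mathcal N}m\sum_{j=1}^m\Psi(w_j^*),\qquad\text{where}\quad\mathcal N=\frac{\rho^{1-\kappa}}{\varphi(0)JQ\delta^2},\qquad|\mathcal N|=\tilde O(m^{(1+\kappa)/2}). \tag{3}$$

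**Following one neuron.** Let $\mathcal E$ be the event that initially $|\langle w_j,z\rangle|\le\ln m$ for all $j\in[m]$ and $z\in X$. By the Gaussian tail bound, it fails with probability at most $1/(2m)$.

**Claim 3.1.** *On $\mathcal E$, throughout the epoch, every $w_j$ stays within $R$ of its initial value, and every $v_j$ stays within $R\ln m$ of its initial value.*

*Proof.* We use induction on the steps. As long as the claim holds, we have $\|v_j\|\le3$ and $|\sigma(\langle w_j,z\rangle)|\le\ln m+R$. By (1) and Assumption 4, the total motion of $w_j$ is then at most $3n\delta+R^2\le R$. The total motion of $v_j$ is at most $n\delta(\ln m+R)+R^2\le R\ln m$. ∎

Next we replace each trajectory by an explicit function of the neuron's own initial value. Fix *deterministic* vectors $\bar\beta_z$, $z\in X$, in the unit ball. They stand in for the true signals. Consider a neuron with initial value $(w,v)$, and write $w=ux+g$ with $g\perp x$. Note that $u$, $g$ and $v$ are independent.

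For $z\ne x$, the idealized push that $z$ gives this neuron in the direction of $x$ is
$$P_z=\delta\,\langle v,\bar\beta_z\rangle\,\langle x,z\rangle\,\sigma'(\langle g,z\rangle).$$
Define
$$A=\sum_{\tau(z)<\tau(x)}P_z,\qquad D=\sum_{z\ne x,\ \tau(z)\ge\tau(x)}P_z,\qquad c=\delta\langle v,\bar\beta_x\rangle.$$
These depend only on $(g,v)$, and $|A|+|D|+|c|\le2n\delta$. The idealized final pre-activation and test value are
$$\bar u=u+A+c\,\sigma'(u+A)+D,\qquad Y=\psi(\bar u/\rho)\sin(\omega\langle g,e\rangle).$$

**Claim 3.2.** *There is a function $Z(w,v)\in[0,2]$, vanishing for $|u|>2\rho$, with $\mathbb EZ=\tilde O(1/m)$ and the following property. If $\mathcal E$ holds and $\|\beta_z-\bar\beta_z\|\le\delta$ for all $z$, then every neuron satisfies $|\Psi(w^*)-Y|\le Z$.*

*Proof.* If $|u|>2\rho$, then both $\Psi(w^*)$ and $Y$ vanish. So assume $|u|\le2\rho$. By Claim 3.1, the neuron stays within $3\rho$ of $g$. We compare $\langle w^*,x\rangle$ with $\bar u$ term by term.

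Each true coefficient $\langle v_j,\beta_z\rangle$ in (1) is within $R\ln m+2\delta$ of $\langle v,\bar\beta_z\rangle$. These errors, together with rounding, contribute at most
$$n\delta(R\ln m+2\delta)+R^2\le2R^2\ln m.$$
For $z\ne x$, the true value of $\sigma'$ is within $\operatorname{osc}(\langle g,z\rangle,3\rho)$ of $\sigma'(\langle g,z\rangle)$. Put
$$\eta=2R^2\ln m+2\delta\sum_{z\ne x}\operatorname{osc}(\langle g,z\rangle,3\rho).$$
When $x$ is processed, its pre-activation is within $\eta$ of $u+A$. Therefore
$$|\langle w^*,x\rangle-\bar u|\le\eta+2\delta\operatorname{osc}(u+A,\eta).$$
We also have $|\langle w^*,e\rangle-\langle g,e\rangle|\le R$. So we may take
$$Z=\mathbf 1\{|u|\le2\rho\}\cdot\min\left\{2,\ \frac{\|\psi'\|_\infty}\rho\big(\eta+2\delta\operatorname{osc}(u+A,\eta)\big)+\omega R\right\}.$$

Since $\eta$ and $A$ do not depend on $u$, we can integrate over $u$ first. Using (2) and $\delta\le\rho$, we get $\mathbb EZ=O(\mathbb E\eta+\rho\omega R)$. Each $\langle g,z\rangle$ has standard deviation at least $\Delta$, so (2) also gives
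$$\mathbb E\eta\le2R^2\ln m+6n\delta\rho/\Delta.$$
Each of $\delta,R,\rho$ is $\tilde O(m^{-1/2})$, and the claim follows. ∎

**Computing the mean.** The next claim is where the order enters. The earlier pushes $A$ translate a nearly flat density, so they leave no trace. The later pushes $D$ translate the mark left by $x$.

**Claim 3.3.** *Let $\bar\Theta$ be defined like $\Theta$, with $\bar\beta$ in place of $\beta$. Then*
$$\mathcal N\,\mathbb EY=\bar\Theta(x,x')\,\mathbf 1\{\tau(x')\ge\tau(x)\}+O(M^{-2})+\tilde O(m^{-1/2}).$$

*Proof.* Condition on $(g,v)$. The function $u\mapsto\psi(\bar u/\rho)$ is supported in $|u|\le2\rho$, where $\varphi(u)=\varphi(0)+O(\rho^2)$. Substitute $u+A=\rho s$. The support lies in $|s|\le2$, and there $\sigma'(\rho s)=\rho^\kappa s_+^\kappa$. Thus
$$\mathbb E_u\,\psi(\bar u/\rho)=\varphi(0)\rho\,I(c\rho^{\kappa-1},D/\rho)+O(\rho^3),\qquad I(a,d)=\int_{-2}^2\psi(s+d+as_+^\kappa)\,ds.$$

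For $|d|\le1$ we have $I(0,d)=\int\psi=0$. Since $\psi''$ is Lipschitz, we also have $\partial_a\partial_dI(a,d)=J+O(|a|+|d|)$. Integrating this over a rectangle gives
$$I(a,d)=I(a,0)+ad\,\big(J+O(|a|+|d|)\big).$$
In our case $|a|+|d|\le2n\delta/\rho$ and $|cD|\le4n\delta^2$.

Now multiply by $\sin(\omega\langle g,e\rangle)$ and take expectations. The term $I(a,0)$ depends only on $v$, and the sine has mean zero, so this term disappears. We are left with
$$\mathbb EY=\varphi(0)\rho^{\kappa-1}\Big(J\,\mathbb E[cD\sin(\omega\langle g,e\rangle)]+O(n^2\delta^3/\rho)\Big)+O(\rho^3). \tag{4}$$
Since $\mathbb Evv^\top=I/q$,
$$\mathbb E[cD\sin(\omega\langle g,e\rangle)]=\delta^2\sum_{z\ne x,\ \tau(z)\ge\tau(x)}\bar\Theta(x,z)\,\mathbb E[\sigma'(\langle g,z\rangle)\sin(\omega\langle g,e\rangle)].$$

For $z=x'$, the last expectation is $Q$. For any other $z$, write $e=e_1+e_2$, where $e_1$ is the projection of $e$ on the span of $x$ and $z$. Assumption 1 gives $\|e_2\|\ge\Delta$. The variable $\langle g,e_2\rangle$ is independent of $(\langle g,z\rangle,\langle g,e_1\rangle)$. Averaging over it turns the sine into $e^{-\omega^2\|e_2\|^2/2}\sin(\omega\langle g,e_1\rangle)$. So the expectation is at most $e^{-M^2/2}$ in absolute value.

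After multiplying (4) by $\mathcal N$, the total error is
$$O\!\left(\frac{ne^{-M^2/2}+n^2\delta/\rho}Q\right)+O(|\mathcal N|\rho^3)=O(M^{-2})+\tilde O(m^{-1/2}).\qquad∎$$

**Handling the true signals.** The true signals depend on all the neurons. However, they consist of only $nq$ numbers, so we can afford a union bound over them.

**Claim 3.4.** *With probability at least $1-1/m$, all distinct $x,x'\in X$ satisfy*
$$S(x,x')=\Theta(x,x')\,\mathbf 1\{\tau(x')\ge\tau(x)\}+O(M^{-2})+\tilde O(m^{-(1-2\kappa)/4}).$$

*Proof.* Let each $\bar\beta_z$ range over a $\delta$-net of the unit ball. This gives at most $(3/\delta)^{nq}$ choices of $\bar\beta$. Fix one choice and one pair $x,x'$. The pairs $(Y_j,Z_j)$ of the $m$ neurons are then i.i.d., and they vanish outside an event of probability at most $2\rho$.

Apply Theorem 2.3 with $H=nq\ln(3/\delta)+\ln(8n^2m)=\tilde O(1)$. With probability at least $1-1/(2m)$, for all choices and all pairs, the averages of the $Y_j$ and of the $Z_j$ are within $\tilde O(m^{-3/4})$ of their means.

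Assume this event and $\mathcal E$, and take the choice $\bar\beta$ nearest to the true signals. Claim 3.2 gives
$$\frac1m\sum_j\Psi(w_j^*)=\mathbb EY+\tilde O(m^{-3/4}).$$
Multiply by $\mathcal N$, and use (3), Claim 3.3 and $|\Theta-\bar\Theta|\le2\delta$. ∎

Since $\kappa<1/2$, Assumption 3 makes the error in Claim 3.4 at most $1/M$. If $|\Theta(x,x')|\ge3/M$, then comparing $|S(x,x')|$ with $3/(2M)$ decides whether $\tau(x')\ge\tau(x)$. These comparisons determine $\tau$. We have proved our main theorem.

**Theorem 3.5.** *Let $\kappa<1/2$, and run one epoch of SGD under Assumptions 1–4. With probability at least $1-1/m$, all distinct $x,x'\in X$ satisfy*
$$\big|S(x,x')-\Theta(x,x')\,\mathbf 1\{\tau(x')\ge\tau(x)\}\big|\le1/M.$$
*The sum in $S(x,x')$ is computed from $x$, $x'$ and the final first-layer weights in $O(mp)$ operations. On this event, if $|\Theta(x,x')|\ge3/M$ for all pairs, then the batches $B_1,\dots,B_{n/b}$ are recovered in order in polynomial time, and*
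$$K(B_1,\dots,B_{n/b}\mid X,W^*)=O(1).$$

The order inside a batch does not affect (1), so no more of the permutation can be recovered.

**An example where all conditions hold.** Draw the points independently and uniformly from the sphere, with $3\le p\le\operatorname{poly}(n)$, and give them arbitrary labels. Train a two-layer network on the logistic loss with $b=1$ and $\alpha=1/n$.

A uniform unit vector lies within distance $a$ of a fixed hyperplane through the origin with probability $O(a\sqrt p)$. So with probability $1-O(n^{-2})$, both $\Delta$ and all $|\langle x,x'\rangle|$ are at least $n^{-5}p^{-1/2}$. Initially, each $N(x)$ is a normalized sum of independent symmetric sub-Gaussian variables, and each step changes it by at most $\alpha$. So with probability $1-O(n^{-2})$, we have $|N(x)|=O(\sqrt{\log n})$ throughout, and hence $|\beta_x|\ge\frac12e^{-|N(x)|}=\Omega(1/n)$. By Theorem 3.5, width $\operatorname{poly}(n)$ suffices to recover the whole permutation.

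### 3.1 Connection between smoothness and recovery

We now show that the restriction $\kappa<1/2$ is necessary. In this subsection $\kappa\in[1/2,1]$. We consider a two-layer network in exact arithmetic, with $b=1$, $\alpha\le1/9$ and $|F_x'|,|F_x''|\le1$. This includes the logistic loss. We condition on the signs $v_j$. Put
$$\Lambda=\min\left\{\frac1{2\kappa-1},\ \ln\frac m\alpha\right\}\ge1,$$
where the first entry is infinite for $\kappa=1/2$.

**Claim 3.6.** *After any fixed sequence of $k$ steps, the law of the weights is within total variation distance $2k\alpha\sqrt\Lambda$ of their initial law.*

*Proof.* Applying the same map to two laws cannot increase their distance. By the triangle inequality, it is therefore enough to consider one step, on a point $x$, taken from the initial law. This step reads and changes only the vector $U=(\langle w_j,x\rangle)_j$, which is a standard Gaussian independent of the other coordinates.

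Let $\varepsilon=\alpha/m$. Let $h$ be linear on $[0,\varepsilon]$ and equal to $\sigma'$ outside $(0,\varepsilon)$. Except with probability $m\varepsilon\varphi(0)\le\alpha/2$, no coordinate of $U$ lies in $(0,\varepsilon)$. In that case the step sends $U$ to $U+G(U)$, where
$$G(u)_j=\frac\alpha{\sqrt m}\,\beta(u)\,v_j\,h(u_j),\qquad\beta(u)=-F_x'\Big(\frac1{\sqrt m}\sum_iv_i\sigma(u_i)\Big).$$

The function $\beta$ is $1$-Lipschitz and bounded by $1$. So $\|G\|\le\alpha$. The Jacobian of $G$ is the sum of a rank-one matrix of norm at most $\alpha$ and a diagonal matrix whose entries are at most $\alpha h'(u_j)/\sqrt m$ in absolute value. Since $h'\le\varepsilon^{\kappa-1}\le\varepsilon^{-1/2}$, the Lipschitz constant of $G$ is at most $\alpha+\sqrt\alpha\le1/2$. Moreover,
$$\mathbb E\,h'(U_j)^2\le\varphi(0)\Big(\varepsilon^{2\kappa-1}+\int_\varepsilon^1u^{2\kappa-2}\,du\Big)\le\varphi(0)(1+\Lambda)\le\Lambda.$$

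Lemma 2.2 bounds the divergence by $\alpha^2/2+2\alpha^2(1+\Lambda)\le\frac92\alpha^2\Lambda$. Pinsker's inequality bounds the distance by $\frac32\alpha\sqrt\Lambda$. Adding the exceptional probability $\alpha/2$ completes the proof. ∎

**Theorem 3.7.** *In the setting above, for every width, every number of epochs and every $k\le n$, any algorithm that is given $X$ and the exact final model recovers the first permutation with probability at most*
$$\frac1{k!}+2k\alpha\sqrt\Lambda.$$

*Proof.* Reveal to the algorithm the set of the first $k$ points and the sequence of all later steps. Suppose we replace the weights after step $k$ by a fresh Gaussian sample. The algorithm's input is then independent of the order of the first $k$ points, so it succeeds with probability at most $1/k!$. By Claim 3.6, the replacement changes the success probability by at most $2k\alpha\sqrt\Lambda$. ∎

For $\kappa>1/2$ this bound holds uniformly in the width. For $\kappa=1/2$, taking $k=2$ shows that success probability $3/4$ requires $m\ge\alpha\exp(1/(256\alpha^2))$. The same proof, with $h=\sigma'$ and $\Lambda=1$, covers every activation with $|\sigma'|,|\sigma''|\le1$, such as tanh and softplus.

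In the example after Theorem 3.5, the success probability at a large polynomial width therefore tends to $1$ for $\kappa<1/2$ and to $0$ for $\kappa\ge1/2$.

### 3.2 More than one epoch

In this subsection we consider a two-layer ReLU network, trained in exact arithmetic for $t$ epochs with $b=1$ and $\alpha\le1$. Let $T=nt$, and let $r=r_1\dots r_t$ be the string of permutations. A neuron *fires* at a step if its pre-activation on the current point is positive.

Repeated visits to a point act on the same hyperplane, and they can destroy each other's marks.

**Claim 3.8.** *Let all inner products between distinct points equal $-1/(2n)$, and let $F_x(N)=-N$. For every width, with probability $1-O(\alpha^2T^2)$ over the initialization, the final model depends on $r$ only through $r_1$ and $r_t$.*

Such points exist and satisfy Assumption 1 with $\Delta=1/\sqrt2$, because their Gram matrix has all eigenvalues at least $1/2$.

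*Proof.* Here $\beta_x=1$ at every step, and each pre-activation moves by at most $2t\delta$ in total. The probability that some neuron starts within $2t\delta$ of two data hyperplanes is $O(mn^2t^2\delta^2)=O(\alpha^2T^2)$. Assume that this does not happen.

Fix a neuron. Its pre-activations have constant sign on all points, except possibly one point $x$. Its final value is therefore determined by the number of times it fires on $x$. Between consecutive visits to $x$ there are at most $2(n-1)$ steps, and together they move the pre-activation on $x$ by less than $\delta$.

If $v=1$, firing on $x$ adds $\delta$ and the other points push downwards. So the neuron fires at all visits or at none, and $r_1$ decides which.

If $v=-1$, firing on $x$ subtracts $\delta$ and the other points push upwards. Let $u$ be the initial pre-activation, and let $D_i$ be the total push from other points before visit $i$. Put $c_i=\max\{0,\lceil(u+D_i)/\delta\rceil\}$, so that $c_i\le c_{i+1}\le c_i+1$. The neuron fires at visit $i$ exactly when it has fired fewer than $c_i$ times so far. By induction, it has fired $\min\{i,c_i\}$ times after visit $i$. Finally, $c_t$ depends on $r$ only through $r_t$. ∎

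In this example, the other points push a neuron against the direction of its own steps. We now show that nothing is erased when they push the same way.

**Assumptions.** We keep Assumption 1. Let $y_x\in\{\pm1\}$ be the label of $x$. We replace Assumptions 2–4 by the following.

5. *Separable data.* $y_xy_z\langle x,z\rangle\ge\gamma>0$ for all $x,z\in X$.
6. *Monotone loss.* At every step, $\mu\le y_x\beta_x\le1$ for some fixed $\mu>0$.
7. *Width.* $\sqrt m\ge CnT\ln m/(\alpha\mu\gamma\Delta^2)$ and $m\ge n$, for a sufficiently large absolute constant $C$.

Assumption 5 is a quantitative form of the orthogonal separability of Phuong and Lampert [21]. As in our earlier example, the logistic loss satisfies Assumption 6 with $\mu=1/\operatorname{poly}(n)$ and probability $1-O(n^{-2})$ when $\alpha T=O(\log n)$. From now on put
$$R=T\delta,\qquad\lambda=\mu\gamma\delta,\qquad\varepsilon=\frac\lambda{50T},\qquad E=5T\varepsilon=\frac\lambda{10}.$$
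The decoder reads the signs $v_j$, and reads each $w_j^*$ to within $\varepsilon$ in norm.

**The dynamics near one hyperplane.** Group the steps into *blocks*, which are maximal runs of consecutive steps on the same point. Block $i$ has a point $x_i$ and a size $d_i$, equal to $\delta$ times the sum of $|\beta|$ over its steps. Thus $d_i\ge\mu\delta$ and $\sum_id_i\le R$.

Let $\mathcal P_x$ be the set of neurons with $v_j=y_x$ whose pre-activations on all $z\ne x$, as read by the decoder, exceed $2R$ in absolute value. These pre-activations never changed sign. So each $j\in\mathcal P_x$ has a constant, known firing pattern $s_j\in\{0,1\}^{X\setminus\{x\}}$. Its pre-activation on $x$ after block $i$ satisfies
$$u_j^{(i)}=u_j^{(i-1)}+\begin{cases}d_i\,\mathbf 1\{u_j^{(i-1)}>0\}&\text{if }x_i=x,\\ d_i\,|\langle x,x_i\rangle|\,s_j(x_i)&\text{otherwise.}\end{cases} \tag{5}$$
Every increment is either zero or at least $\lambda$.

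Let $L_i(s)$ be the sum of the increments of the second kind up to block $i$, for pattern $s$. It is linear in $s$ and nondecreasing in $i$. A neuron that has not yet fired on $x$ receives only these increments. Hence
$$u_j^{(0)}+L_{i-1}(s_j)\le0\quad\Longrightarrow\quad u_j^{(i)}=u_j^{(0)}+L_i(s_j). \tag{6}$$

Call a function of the pattern *simple* if it is affine on a halfspace, affine on the complement of that halfspace, and at most $3R/2$ in absolute value.

**Claim 3.9.** *With probability at least $1-1/m$, the following holds. For every $x$, all $z,z'\ne x$ (possibly equal), and every simple $L$, some $j\in\mathcal P_x$ satisfies*
$$s_j(z)=s_j(z')=1\qquad\text{and}\qquad0<u_j^{(0)}+L(s_j)<\varepsilon.$$

*Proof.* Fix $x,z,z'$, and write an initial weight as $ux+g$ with $g\perp x$. By Assumption 1, the inner products $\langle g,z\rangle$ and $\langle g,z'\rangle$ are both positive with probability at least $\Delta/(2\pi)$. The probability that $|\langle g,x''\rangle|\le6R$ for some $x''\ne x$ is $O(nR/\Delta)$, which is at most $\Delta/(4\pi)$ by Assumption 7.

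Let $\mathcal G$ be the event that the first of these events occurs, the second does not, and $v=y_x$. Then $\Pr[\mathcal G]=\Omega(\Delta)$. A neuron in $\mathcal G$ with $|u|\le2R$ belongs to $\mathcal P_x$, and its pattern is the sign pattern $s(g)$ of $g$.

Since $u$ is independent of $(g,v)$, each set
$$\mathcal G\cap\{0<u+L(s(g))<\varepsilon\}$$
has probability $\Omega(\Delta\varepsilon)$, and $|u|\le2R$ on it. The second condition is a Boolean combination of five halfspaces in $(u,s)\in\mathbb R^n$. Assumption 7 gives $m\Delta\varepsilon\ge Cn\ln m/50$. Apply Theorem 2.4 with $\zeta=1/(n^3m)$, and take a union bound over $x,z,z'$. ∎

**Removing one block at a time.** The decoder keeps an estimate $\hat u_{x,j}$ for every $x$ and every $j\in\mathcal P_x$. Initially this is the pre-activation read from the final model. For an affine function $L$, let $\|L\|$ be the sum of the absolute values of its coefficients, including the constant term.

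> **Algorithm 1.** Repeat the following.
>
> 1. Find a point $x$ such that no $\hat u_{x,j}$ lies in $(E,\lambda-E)$. If there is none, stop. Otherwise output $x$.
> 2. Call $j\in\mathcal P_x$ *low* if $\hat u_{x,j}\le E$, and *high* otherwise. Let $\mathcal P'\subseteq\mathcal P_x$ consist of the neurons that were high at every previous output of $x$.
> 3. Maximize $\hat d$ over affine $L$ with $\|L\|\le E$, subject to $\hat u_{x,j}+L(s_j)\le0$ for low $j\in\mathcal P'$ and $\hat u_{x,j}+L(s_j)\ge\hat d$ for high $j\in\mathcal P'$.
> 4. Subtract $\hat d$ from $\hat u_{x,j}$ for every high $j$. For every $z\ne x$ and $j\in\mathcal P_z$, subtract $\hat d\,|\langle x,z\rangle|\,s_j(x)$ from $\hat u_{z,j}$.

Assume the event of Claim 3.9. We say that a block is *removed correctly* if its point is output, the high neurons are exactly those that fired in it, and its size is estimated to within $4\varepsilon$.

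We argue by backward induction. Suppose that all blocks after block $i$ have been removed correctly. By (5), every estimate is within $\varepsilon+4T\varepsilon\le E$ of the corresponding $u_j^{(i)}$.

**Claim 3.10.** *If $i=0$, the algorithm stops. Otherwise it outputs $x_i$, and the high neurons are exactly those of $\mathcal P_{x_i}$ that fired in block $i$.*

*Proof.* Let $i\ge1$ and $x=x_i$. A neuron of $\mathcal P_x$ has $u_j^{(i)}>d_i\ge\lambda$ if it fired, and $u_j^{(i)}\le0$ otherwise. So $x_i$ passes the test in line 1, and the split in line 2 is correct.

Now let $x\ne x_i$. Claim 3.9 gives $j\in\mathcal P_x$ with $s_j(x_i)=1$ and
$$u_j^{(0)}+L_i(s_j)\in(\lambda/2,\lambda/2+\varepsilon).$$
Block $i$ contributes at least $\lambda$ to $L_i(s_j)$, so (6) applies and $u_j^{(i)}$ lies in the same interval. Its estimate lies in $(E,\lambda-E)$, so $x$ fails the test. For $i=0$, Claim 3.9 directly gives a neuron with $u_j^{(0)}\in(\lambda/2,\lambda/2+\varepsilon)$ for every $x$, so all points fail. ∎

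**Claim 3.11.** *For $i\ge1$, the linear program in line 3 returns $\hat d$ with $|\hat d-d_i|\le4\varepsilon$.*

*Proof.* Let $x=x_i$. The neurons of $\mathcal P'$ fired in every later block on $x$. By (5), their accumulated errors are therefore given by one affine function of the pattern. That is, there is an affine $L^*$ with $\|L^*\|\le4T\varepsilon$ such that
$$|\hat u_{x,j}+L^*(s_j)-u_j^{(i)}|\le\varepsilon\qquad\text{for all }j\in\mathcal P'.$$
Hence $L=L^*-\varepsilon$ is feasible with $\hat d=d_i-2\varepsilon$.

Suppose that some $L$ is feasible with $\hat d\ge d_i+4\varepsilon$. Put $H=L^*-L+\varepsilon$, so that $|H|\le2E<d_i$. The constraints imply that no $j\in\mathcal P'$ has
$$u_j^{(i)}\in\big(H(s_j),\ H(s_j)+d_i+2\varepsilon\big). \tag{7}$$
This interval contains $(-\varepsilon,0)$ if $H(s_j)\le-\varepsilon$, and it contains $(d_i,d_i+\varepsilon)$ otherwise.

Apply Claim 3.9 to the simple function $L_{i-1}+\varepsilon\mathbf 1\{H\le-\varepsilon\}$, with $z=x_{i-1}$ and $z'=x_{i+1}$. If one of these blocks does not exist, use any point other than $x$ in its place. We obtain $j\in\mathcal P_x$ such that $u_j^{(0)}+L_{i-1}(s_j)$ lies in $(-\varepsilon,0)$ if $H(s_j)\le-\varepsilon$, and in $(0,\varepsilon)$ otherwise.

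This number equals $u_j^{(i-1)}$. For $i=1$ that is immediate. For $i>1$ it follows from (6), because block $i-1$ contributes at least $\lambda>\varepsilon$. By (5), $u_j^{(i)}$ then lies in the interval (7).

Finally, block $i+1$, if it exists, adds at least $\lambda$ and makes the pre-activation positive. So $j$ fires in every later block on $x$, and $j\in\mathcal P'$. This is a contradiction. ∎

The two claims complete the induction. It remains to pass from blocks to permutations. A block has more than one step only when an epoch begins with the point that ended the previous epoch, and it then has two steps. One bit for each epoch boundary records where this happens. We obtain the following.

**Theorem 3.12.** *Train a two-layer ReLU network for $t$ epochs with $b=1$ and $\alpha\le1$, under Assumptions 1 and 5–7. With probability at least $1-1/m$, Algorithm 1 outputs the points of all blocks in reverse order. It runs in polynomial time and uses only $X$ and $O(\log(mp))$ bits of each final weight. In particular,*
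$$K(r_1\dots r_t\mid X,W^*)\le t+O(1).$$

## References

[1] G. Schwartzman. SGD through the lens of Kolmogorov complexity. arXiv:2111.05478.

[2] R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 2010.

[3] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[4] D. Maclaurin, D. Duvenaud and R. Adams. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.

[5] N. Haim, G. Vardi, G. Yehudai, O. Shamir and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

[6] N. Loo, R. Hasani, M. Lechner, A. Amini and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.

[7] Z. Wang, J. Lee and Q. Lei. Reconstructing training data from model gradient, provably. *AISTATS*, 2023.

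[8] P. Beneventano. On the trajectories of SGD without replacement. Preprint, 2023.

[9] J. LeDoux. The order is the message. arXiv:2603.25047.

[10] J. Sweeney. Optimizer memory makes shuffle order a first-order source of fine-tuning noise. arXiv:2606.29554.

[11] R. Kuditipudi et al. Blackbox model provenance via palimpsestic membership inference. *NeurIPS*, 2025.

[12] D. Krasheninnikov, R. Turner and D. Krueger. Fresh in memory: training-order recency is linearly encoded in language model activations. Preprint, 2025.

[13] S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[14] D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

[15] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

[16] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*, 2025.

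[17] I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[18] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 4th edition, 2019.

[19] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[21] M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.
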